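# CYCLES OF REWEIGHTED LINEAR PROGRAMMING IN COMBINED PENALIZED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to fit Ridge-SCAD quantile regression is to linearize the whole penalty, ridge term included, and solve a sequence of linear programs. This article asks what that sequence does in the long run, and answers the question for every penalty with a continuous nonnegative derivative. The period is always one for concave penalties and at most two for the elastic net. For every other penalty all periods occur, and a cycle can visit exponentially many models. For Ridge-SCAD in the linear model, a sharp threshold is established. If the ridge parameter stays below the error density at zero times the smallest eigenvalue of the design, the long-run steps are negligible, even with a diverging number of parameters. Above this value by any fixed factor, there are standardized normal designs on which the selected model runs forever through all subsets of a given set of irrelevant predictors.

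## KEYWORDS

Ridge-SCAD; Quantile regression; Local linear approximation; Cycles; Variable selection.

## 1. INTRODUCTION

Strongly correlated predictors are often handled by adding a ridge term to a selection penalty. The elastic net (Zou and Hastie, 2005) adds it to the Lasso, and Wang et al. (2010) add it to the SCAD penalty of Fan and Li (2001). Amin et al. (2015) carried the second combination over to quantile regression. Their computation has an unusual feature. They linearize the ridge term together with SCAD, so that every step is a linear program. The linearization does not majorize the objective, and one may ask whether the steps lead anywhere.

For concave penalties this scheme is the local linear approximation of Zou and Li (2008), who proved its monotonicity. Wang et al. (2012) used it in quantile regression. Fan et al. (2014) and Tan et al. (2022) proved oracle properties of its iterates, and Yu and Pong (2019) proved convergence of accelerated versions. These results require the linearized penalty to be concave.

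The closest work without concavity comes from discrete dynamics. Symmetric threshold networks have period at most two (Goles and Olivos, 1980), and Poljak and Turzík (1986) extended this by convexity. Their symmetry argument applies to the elastic net. The scheme is also a Frank-Wolfe iteration with unit step. Felzenszwalb et al. (2021) studied this iteration for a concave quadratic, and Bolte et al. (2024) constructed objectives on which Frank-Wolfe iterates with the usual step rules fail to converge. In the present problem the penalty is given and only the data can be chosen.

We show that concave penalties and the elastic net are the only penalties with bounded periods. For any other penalty the selected variables can follow an arbitrary Boolean network. Thus SCAD gives period one and ridge gives period at most two, while their sum gives every period. We then locate the exact ridge level at which this behaviour becomes possible in a correctly specified model. To our knowledge, neither the classification nor the threshold has appeared before. Our constructions use a clock to overcome symmetry, an idea known for automata networks (Goles et al., 2016; Ríos-Wilson and Theyssier, 2021).

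Section 2 describes the procedure and states the results. Section 3 contains small examples, Section 4 the proofs, and Section 5 a discussion.

## 2. REWEIGHTED COMBINED PENALIZED QUANTILE REGRESSION

### 2.1 Ridge-SCAD Estimation and the Reweighting Procedure

For data $(x_i,Y_i)\in\mathbb R^p\times\mathbb R$ and a fixed $0<\tau<1$, let

$$L_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-\beta^Tx_i),\qquad Q_n(\beta)=L_n(\beta)+\sum_{j=1}^pJ(|\beta_j|),$$

where $\rho_\tau(u)=\tau u+(-u)_+$. Throughout, the weight function $w=J'$ is continuous and nonnegative on $[0,\infty)$. The Ridge-SCAD penalty has

$$w(s)=\gamma s+P'_\lambda(s),\qquad P_\lambda'(s)=\min\left\{\lambda,\frac{(a\lambda-s)_+}{a-1}\right\},\qquad a>2. \tag{1}$$

The procedure starts from the unpenalized estimator:

$$\beta^{(0)}\in\arg\min L_n,\qquad \beta^{(t+1)}\in\arg\min_\beta\Big\{L_n(\beta)+\sum_{j=1}^pw(|\beta_j^{(t)}|)\,|\beta_j|\Big\}. \tag{2}$$

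With (1), this is the iteration in Section 2.3 of Amin et al. (2015), where the weights are written for positive coefficients.

Call a data set *regular* if all the minimizers in (2) are unique, so that tie breaking plays no part. A unique minimizer is a vertex of the arrangement of the $n+p$ hyperplanes $\beta^Tx_i=Y_i$ and $\beta_j=0$. On regular data the sequence is therefore eventually periodic, and its least period is at most $\binom{n+p}{p}\le2^{n+p}$. Let $\mathrm{Per}(w)$ be the set of periods that occur on regular data sets.

A *NOR network* is a directed graph on $\{1,\dots,m\}$ with an initial state $z^0\in\{0,1\}^m$. It evolves by the rule that $z_i^{t+1}=1$ exactly when $z^t_l=0$ for every edge $l\to i$. Its size is $N=m+m'$, where $m'$ is the number of edges. We say that (2) *follows the network* at time $t$ if

$$\{j\le m:\beta_j^{(t)}\ne0\}=\{j:z_j^t=1\}.$$

### 2.2 Finite Sample and Asymptotic Properties

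The first two theorems below concern arbitrary data. The last two concern the weights (1), with parameters $\lambda_n$ and $\gamma_n$, in the model $Y_i=\beta_0^Tx_i+\varepsilon_i$. The dimension $p$, the vector $\beta_0$ and the law of $x$ may depend on $n$. Let $\Sigma=E(xx^T)$ have smallest eigenvalue $\sigma_n>0$, and write $\|b\|_\Sigma^2=b^T\Sigma b$.

C1) The pairs $(x_i,\varepsilon_i)$ are i.i.d., with $\varepsilon_i$ independent of $x_i$. The error has $\tau$th quantile zero and a fixed density $f$, continuous and positive at zero.

C2) There is a constant $B$ with $E(b^Tx)^4\le B\|b\|_\Sigma^4$ for all $b$, and $\chi_n:=p\log n/n\to0$.

C3) There are vectors $\bar\beta_n$ with $\|\bar\beta_n-\beta_0\|_\Sigma+\lambda_n\|\bar\beta_n\|_1+\gamma_n\|\bar\beta_n\|^2\to0$.

These conditions allow $\sigma_n\to0$, which is the situation that motivates a ridge term. Condition (C3) holds, for example, when $\|\beta_0\|_1$ is bounded and $\lambda_n,\gamma_n\to0$. The deciding quantity is

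$$\Gamma_n=\frac{\gamma_n}{f(0)\,\sigma_n}.$$

**Theorem 2.2.1 (Classification of Periods)**

(1) If $w$ is nonincreasing, then $\mathrm{Per}(w)=\{1\}$.

(2) If $w$ is affine with positive slope, then $\mathrm{Per}(w)=\{1,2\}$.

(3) In every other case, $\mathrm{Per}(w)=\{1,2,3,\dots\}$.

The upper bounds in (1) and (2) are the known monotonicity and symmetry arguments. The new content is (3). It covers Ridge-SCAD for all $\lambda,\gamma>0$, including $\gamma>1/(a-1)$, where $Q_n$ is strongly convex.

**Theorem 2.2.2 (Universality)**

Let $w$ be as in case (3). There is a constant $C$, depending only on $w$, with the following properties.

(1) For every NOR network of size $N$, there is a regular data set with $n+p\le CN$ on which (2) follows the network at all times $t\ge0$.

(2) For every $k$, there is a regular data set with $n+p\le Ck$ on which each of the $2^k$ subsets of the first $k$ predictors is selected infinitely often.

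Hence the longest period on regular data with $n+p\le N$ is $1$, $2$ or $2^{\Theta(N)}$, according to the three cases of Theorem 2.2.1.

**Theorem 2.2.3 (Stability Below the Threshold)**

Assume (C1)-(C3) and $\limsup\Gamma_n<1$. There is a constant $C$ such that, with probability tending to one, every sequence (2) satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\beta^{(t+1)}-\beta^{(t)}\|_\Sigma^2\le C\Big(\frac{p\log n}{n}\Big)^2.$$

Up to the logarithm, a typical step is thus at most the square of the usual estimation rate $\sqrt{p/n}$.

**Theorem 2.2.4 (Universality Above the Threshold)**

Fix $\Gamma>1$ and a NOR network of size $N$. Let $\lambda_n\to0$, $\sqrt n\lambda_n\to\infty$ and $0<\gamma_n\to0$. There are models satisfying (C1)-(C3), with fixed $p\le14N$, standardized jointly normal predictors and normal errors, such that:

(1) $\limsup\Gamma_n\le\Gamma$ and $\beta_{01}=\dots=\beta_{0m}=0$.

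(2) For some $c>0$, with probability tending to one, every sequence (2) follows the network at all times $t\ge1$ and satisfies $\inf_t\|\beta^{(t+1)}-\beta^{(t)}\|_\Sigma\ge c\lambda_n$.

The constant 1 in Theorem 2.2.3 is therefore sharp. With the network that proves Theorem 2.2.2(2), the procedure selects every subset of $k$ irrelevant predictors infinitely often, with $p=O(k)$.

The sequence $\gamma_n$ may vanish arbitrarily fast, so the requirement $\sqrt n\gamma_n\to0$ of Amin et al. (2015) does not prevent this. Their lower eigenvalue bound fails in these models, but only through one pair of predictors whose correlation tends to one. Strongly correlated pairs are the subject of their Example 3.3.

### 2.3 Computation and Selection of Tuning Parameters

Theorem 2.2.3 supports iterating (2) only over the range $\gamma<f(0)\sigma_n$. In the quadratic approximation of the loss, ridge multiplies the weakest principal direction by $1/(1+\Gamma_n)$. The guarantee thus ends when ridge shrinks that direction by one half.

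For larger $\gamma$, the ridge term should be kept exact and only SCAD linearized. Each step is then a quadratic program that does not increase $Q_n$. If linear programs are preferred, the ridge term can be replaced by a fixed convex piecewise linear approximation and treated as part of the loss. The proof of Theorem 2.2.1(1) then applies unchanged.

## 3. NUMERICAL STUDIES

The examples use $a=3.7$ and $\tau=0.5$. They involve no simulation and can be checked by hand.

**Example 3.1**

Let $p=1$, $x_i=1$, $Y=(0.2,1,8,9,10)$, $\lambda=0.2$ and $\gamma=0.05$. A step of (2) returns $8$, $1$, $0.2$ or $0$ according as the weight lies in $[0,0.1)$, $(0.1,0.3)$, $(0.3,0.5)$ or $(0.5,\infty)$. Table 1 lists the iterates. The Ridge-SCAD objective has the unique minimizer $2$, which is never visited.

**Table 1: Iterates in Example 3.1**

| Penalty | $w(s)$ | $t=0$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ | Period |
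|---|---|---|---|---|---|---|---|
| SCAD | $P'_\lambda(s)$ | 8 | 8 | 8 | 8 | 8 | 1 |
| Ridge | $\gamma s$ | 8 | 0.2 | 8 | 0.2 | 8 | 2 |
| Elastic net | $\gamma s+\lambda$ | 8 | 0 | 1 | 1 | 1 | 1 |
| Ridge-SCAD | $\gamma s+P'_\lambda(s)$ | 8 | 0.2 | 1 | 8 | 0.2 | 3 |

**Example 3.2**

Let $\lambda=1$ and $\gamma=0.5$, so that $Q_n$ is strongly convex. Lemma 4.1 below gives data that confine the iterates to the triangle with vertices $(0,1,4)$, $(4,0,1)$ and $(1,4,0)$, with a loss nearly constant on it. At the first vertex the weights are $(1,1.5,2)$, and the three vertices have penalties $9.5$, $6$ and $7$. By cyclic symmetry the period is three.

**Example 3.3**

Let $Y=2.4x+\varepsilon$, where $x$ is a random sign and $\varepsilon$ is uniform on $(-10,10)$. Take $\lambda=\gamma=0.1$. As $n\to\infty$, the step with weight $\omega$ converges to $(2.4-20\omega)_+$. The limiting iterates are $2.4,\,0,\,0.4,\,1.6,\,0,\dots$. With probability tending to one, the only predictor is dropped at every third step.

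## 4. PROOF OF THEOREMS

We use the bound of Hoffman (1952): if $P=\{\beta:a_i^T\beta\le b_i,\ i\le k\}$ is nonempty, there is a constant $C$ with $\mathrm{dist}(\beta,P)\le C\sum_i(a_i^T\beta-b_i)_+$ for all $\beta$. It reduces the first two theorems to linear optimization over a polytope.

**Lemma 4.1:**

Let $P\subset[0,\infty)^p$ be a nonempty polytope given by $k$ inequalities, let $g$ be affine, and let $W>0$. There is a data set with $n=k+1$ such that, for every $\omega\in[0,W]^p$, the minimizers of $L_n(\beta)+\sum_j\omega_j|\beta_j|$ over $\mathbb R^p$ are exactly those of $g(\beta)+\omega^T\beta$ over $P$.

**Proof:**

The functions $g+\sum_j\omega_j|\beta_j|$ have a common Lipschitz constant. By Hoffman's bound, for large $M$, adding $M\sum_i(a_i^T\beta-b_i)_+$ to any of them gives the same minimizers as restricting it to $P$.

Take $(x_i,Y_i)=nM(a_i,b_i)$ for $i\le k$. Choose $x_n$ so that $-\frac\tau n\sum_{i\le n}x_i=\nabla g$, and choose $Y_n\ge\max_Px_n^T\beta$. Then

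$$L_n(\beta)=\text{const}+g(\beta)+M\sum_{i\le k}(a_i^T\beta-b_i)_++\tfrac1n(x_n^T\beta-Y_n)_+.$$

The last term is nonnegative and vanishes on $P$, so it does not change the minimizers. ∎

**Proof of Theorem 2.2.1:**

The single observation $(x,Y)=(1,0)$ gives period one for every $w$.

Consider a cycle of least period $q$ on regular data. Let $s^t$ be the vector of absolute values of $\beta^{(t)}$, and apply $w$ coordinatewise.

If $q\ge2$, compare the unique minimizer $\beta^{(t+1)}$ with $\beta^{(t)}$ and sum over the cycle. The losses cancel, leaving $\sum_tw(s^t)^T(s^{t+1}-s^t)<0$. For concave $J$ this sum is at least $\sum_{t,j}\{J(s_j^{t+1})-J(s_j^t)\}=0$. This proves (1).

If $q\ge3$, comparison with $\beta^{(t-1)}$ gives $\sum_tw(s^t)^T(s^{t+1}-s^{t-1})<0$. For affine $w$ this sum is zero, so $q\le2$ in case (2).

It remains to construct the cycles. In cases (2) and (3) there are $0\le r_-<r_+$ with

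$$\delta_1=(r_+-r_-)\{w(r_+)-w(r_-)\}>0. \tag{3}$$

In case (3), $w$ is continuous and not affine, so there are also $r_0\ge0$ and $\eta>0$ with

$$\delta_2=\eta\{w(r_0+2\eta)-2w(r_0+\eta)+w(r_0)\}\ne0. \tag{4}$$

We define points $s(k)$, $k\in\mathbb Z/q\mathbb Z$, one coordinate at a time. Coordinate $j$ equals a base value $\bar s_j$ except where stated. Let $P$ be the convex hull of these points and $g(s)=-\sum_jw(\bar s_j)s_j$. Up to a term depending only on $k$, the objective at $s(l)$ with the weights of $s(k)$ is

$$D(k,l)=\sum_j\{w(s_j(k))-w(\bar s_j)\}\{s_j(l)-\bar s_j\}.$$

For each set $S$ that is a singleton or a pair of nonconsecutive indices, take $K$ coordinates with base value $r_-$ and value $r_+$ on $S$. These add $K\delta_1$ to $D(k,l)$ if $k,l\in S$, and nothing otherwise. The singletons make the points affinely independent. For $q=2$ we already have $D(k,k+1)<D(k,k)$.

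For $q\ge3$ in case (3), add one coordinate for each pair $\{k,k+1\}$, with base value $r_0$ and values $r_0+\eta$ and $r_0+2\eta$ on the pair. In some order, $D(k,k+1)$ and $D(k+1,k)$ then equal

$$2\eta\{w(r_0+\eta)-w(r_0)\}\quad\text{and}\quad\eta\{w(r_0+2\eta)-w(r_0)\}.$$

These differ by $\delta_2$. Assign the two values so that $D(k,k+1)$ is the smaller for every $k$. Then $D(k,k+1)<D(k,k-1)$, and every other entry $D(k,l)$ tends to infinity with $K$.

For large $K$, the unique successor of $s(k)$ is thus $s(k+1)$. A small perturbation of $g$ preserves this and gives $g$ a unique minimizing vertex. Lemma 4.1 now yields a regular data set of period $q$. ∎

The next proofs store the state of a network in the polytope

$$V=\{\xi=(d,u,v)\in\mathbb R^{1+2m}:\ 0\le u_i\le1-d,\ \ 0\le v_i\le d\}.$$

Its vertices are the *even* points $(0,z,0)$ and the *odd* points $(1,0,z)$, for $z\in\{0,1\}^m$. Both are said to carry $z$. We call the $u_i$ the even bits and the $v_i$ the odd bits. Let $\xi^t$ be the vertex with the parity of $t$ that carries $z^t$. The following observation is immediate on comparing vertices.

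(O) Suppose that the coefficient of $d$ in an affine function exceeds, in absolute value, the sum of the absolute coefficients of all the bits. Then the minimizing vertices are odd if it is negative and even if it is positive. If the bits of that parity have nonzero coefficients, the minimizer over $V$ is unique, and its bits equal one exactly where the coefficients are negative.

The next lemma shows that a nonaffine weight function passes information in one direction only.

**Lemma 4.2:**

Let $r,r'\ge0$, $\eta>0$ and $\delta=\eta\{w(r+\eta)-w(r)-w(r'+\eta)+w(r')\}$. There are $4m'$ affine functions $\phi_j(\xi)$, with vertex values in $\{r,r+\eta,r',r'+\eta\}$, such that the following holds. If the vertex $\xi'$ carries $z$, then in $\xi\mapsto\sum_jw(\phi_j(\xi'))\phi_j(\xi)$ the $i$th bit of the parity opposite to $\xi'$ has coefficient $\delta\sum_{l\to i}z_l+c_i$, where

$$c_i=\eta\{w(r)-w(r')\}\,\mathrm{indeg}(i)+\eta\{w(r')+w(r'+\eta)\}\,\mathrm{outdeg}(i).$$

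**Proof:**

For each edge $l\to i$, and each of the triples $(\alpha,\alpha',e)=(u_l,v_i,d)$ and $(v_l,u_i,1-d)$, take the two functions

$$r+\eta(\alpha+\alpha')+(r'-r)e,\qquad r'+\eta(\alpha+e-\alpha'). \tag{5}$$

If $\xi'$ has the parity of $\alpha$, then $e=\alpha'=0$ at $\xi'$. The functions equal $r+\eta z_l$ and $r'+\eta z_l$ there. So $\alpha'$ receives the coefficient

$$\eta\{w(r+\eta z_l)-w(r'+\eta z_l)\}=\delta z_l+\eta\{w(r)-w(r')\}.$$

If $\xi'$ has the parity of $\alpha'$, then $e=1$ and $\alpha=0$ at $\xi'$. The functions equal $r'+\eta z_i$ and $r'+\eta(1-z_i)$ there. So $\alpha$ receives $\eta\{w(r')+w(r'+\eta)\}$, whatever the value of $z_i$. Summing over the edges completes the proof. ∎

**Proof of Theorem 2.2.2:**

Use (3) and (4), and apply Lemma 4.2 with $\{r,r'\}=\{r_0,r_0+\eta\}$, ordered so that $\delta=|\delta_2|>0$. Choose $\zeta>0$ with $\zeta\max_{[0,\zeta]}w<\delta/2$. Put $\bar u_i=u_i$ if $z_i^0=1$, and $\bar u_i=1-d-u_i$ otherwise. Let $R_i$ be the least integer with $R_iw(r_+)>|c_i|+\delta/2$, so that $\sum_iR_i=O(N)$.

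Define $s(\xi)$ by listing its coordinates:

- the $m$ functions $\zeta(u_i+v_i)$;
- the functions $\phi_j$;
- $R_i$ copies of $r_++\bar u_i$, for each $i$;
- $K$ copies of the clock $r_+-(r_+-r_-)d$.

This map is affine, injective and nonnegative on $V$. Put $P=s(V)$ and

$$g=-\sum_i\Big(c_i+\frac\delta2\Big)(u_i+v_i)-w(r_+)\sum_iR_i\bar u_i+\frac K2\{w(r_-)+w(r_+)\}(r_+-r_-)d.$$

Consider $g+\sum_jw(s_j(\xi^t))s_j(\xi)$. The terms involving $K$ give $d$ the coefficient $-K\delta_1/2$ for even $t$ and $K\delta_1/2$ for odd $t$. All remaining coefficients have absolute sum $O(N)$.

The terms in $\bar u_i$ contain no odd bits. For odd $t$ they cancel, since $\bar u_i(\xi^t)=0$. So the $i$th bit of the parity of $t+1$ has coefficient

$$\delta\Big(\sum_{l\to i}z_l^t-\frac12\Big)+\zeta w(\zeta z_i^t).$$

This is negative if $z_i^{t+1}=1$ and positive otherwise. By (O), for a suitable $K=O(N)$, the unique minimizer is $\xi^{t+1}$.

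In $g$ itself, the term involving $K$ gives $d$ a coefficient of at least $K\delta_1/2$. The coefficient of $u_i$ is negative if $z^0_i=1$ and positive otherwise. So $\xi^0$ is the unique minimizer of $g$.

The polytope $P$ is given by at most $4m+2p$ inequalities, and $p=O(N)$. Lemma 4.1 gives regular data with $\beta^{(t)}=s(\xi^t)$ for all $t$. This proves (1).

For (2), consider Boolean variables $b_j,b_j',b_j''$, $j\le k$, updated simultaneously by

$$b_j\leftarrow b_j\oplus b'_j,\qquad b'_{j+1}\leftarrow b_j\wedge b'_j,\qquad b''_{j+1}\leftarrow b''_j,\qquad b'_1,b''_1\leftarrow b''_k.$$

Start with $b_1'=b_1''=1$ and all other variables zero. The $b'_j$ are carries, and the ring $b''$ releases one carry every $k$ steps. So every $k$ steps the binary number $b$ increases by one modulo $2^k$.

Take a node for each variable and for its negation. The update of each such node is a conjunction of at most four clauses in at most two literals. Add a node for each clause, with edges from its literals and an edge to the node being updated. Two steps of this NOR network perform one update, and its size is $O(k)$. Number $b_1,\dots,b_k$ first and apply (1). ∎

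Theorem 2.2.3 rests on the fact that the piecewise linear loss has its full population curvature at distances beyond $\chi_n$.

**Lemma 4.3:**

Assume (C1) and (C2), and let $0<\kappa<1$. There are $r,C>0$ such that the following holds with probability tending to one. For all $\beta,\beta'$ within $\Sigma$-distance $r$ of $\beta_0$ and all $g\in\partial L_n(\beta)$,

$$L_n(\beta')-L_n(\beta)-g^T(\beta'-\beta)\ge\tfrac12\kappa f(0)\Delta^2-C\chi_n\Delta,\qquad\Delta=\|\beta'-\beta\|_\Sigma.$$

**Proof:**

Assume $\Delta>0$. Let $R$ and $R'$ be the residuals at $\beta$ and $\beta'$. The left side is an average of nonnegative terms, and an observation with $RR'<0$ contributes $|R'|$. For any $D>0$, the left side is therefore at least

$$\int_0^{D\Delta}\mathbb P_n(RR'<0,\ |R'|>y)\,dy,$$

where $\mathbb P_n$ is the empirical measure.

These events are formed from four half-spaces of $\mathbb R^{p+1}$, so their growth function satisfies $S(2n)\le(2n+1)^{4(p+2)}$. Vapnik's inequality (Anthony and Shawe-Taylor, 1993) states that $\sup(\mathbb P-\mathbb P_n)/\sqrt{\mathbb P}$ exceeds $u$ with probability at most $4S(2n)e^{-nu^2/4}$. Put $\kappa_1=\kappa^{1/3}$. With probability tending to one, $\mathbb P_n\ge\kappa_1\mathbb P-C_1\chi_n$ on all these events. The left side is then at least

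$$\kappa_1E[\min(|R'|,D\Delta)\,I(RR'<0)]-C_1D\chi_n\Delta.$$

Choose $r_1>0$ with $f\ge\kappa_1f(0)$ on $[-r_1,r_1]$. Let $U=x^T(\beta-\beta_0)$, $U'=x^T(\beta'-\beta_0)$ and

$$\mathcal E=\{|U|\le r_1,\ |U'|\le r_1,\ |U-U'|\le D\Delta\}.$$

We have $RR'<0$ exactly when $\varepsilon$ lies between $U$ and $U'$. So on $\mathcal E$ the conditional expectation given $x$ is at least $\kappa_1f(0)(U-U')^2/2$. By the Cauchy-Schwarz and Chebyshev inequalities,

$$E[(U-U')^2I(\mathcal E^c)]\le\sqrt B\,\Delta^2\,(2r^2/r_1^2+D^{-2})^{1/2}.$$

This is at most $(1-\kappa_1)\Delta^2$ for small $r$ and large $D$, and the lemma follows. ∎

**Proof of Theorem 2.2.3:**

Fix $\kappa$ with $\limsup\Gamma_n<\kappa<1$, and let $\mathcal B$ be the ball of radius $r$ in Lemma 4.3. We use throughout that $\gamma_n\|b\|^2\le\Gamma_nf(0)\|b\|_\Sigma^2$.

First we show that the iterates stay in $\mathcal B$. The gradient $g_0$ of $L_n$ at $\beta_0$ satisfies $E\|\Sigma^{-1/2}g_0\|^2=\tau(1-\tau)p/n\to0$. By Lemma 4.3, with probability tending to one,

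$$L_n(\beta)\ge L_n(\beta_0)+\kappa f(0)r^2/4 \tag{6}$$

on the boundary of $\mathcal B$. By convexity, (6) also holds outside $\mathcal B$. Hence $\beta^{(0)}\in\mathcal B$.

If $\beta^{(t)}\in\mathcal B$, then

$$\sqrt{\gamma_n}\|\beta^{(t)}\|\le\sqrt{\gamma_n}\|\bar\beta_n\|+\sqrt{f(0)}\,\|\beta^{(t)}-\bar\beta_n\|_\Sigma=O(1).$$

Comparing $\beta^{(t+1)}$ with $\bar\beta_n$ in (2) and using (C3),

$$L_n(\beta^{(t+1)})\le L_n(\bar\beta_n)+\lambda_n\|\bar\beta_n\|_1+\gamma_n\|\beta^{(t)}\|\,\|\bar\beta_n\|\le L_n(\beta_0)+o_P(1).$$

The $o_P(1)$ term does not depend on $t$. By (6) and induction, all iterates lie in $\mathcal B$ with probability tending to one.

Now let $\omega_j=w(|\beta_j^{(t)}|)$ and $\Delta_t=\|\beta^{(t+1)}-\beta^{(t)}\|_\Sigma$. Optimality gives $g\in\partial L_n(\beta^{(t+1)})$ with

$$\sum_j\omega_j(|\beta_j^{(t)}|-|\beta_j^{(t+1)}|)\ge-g^T(\beta^{(t)}-\beta^{(t+1)}).$$

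Since SCAD is concave on $[0,\infty)$, we also have $J(s')\le J(s)+w(s)(s'-s)+\gamma_n(s'-s)^2/2$. These two inequalities and Lemma 4.3 give

$$Q_n(\beta^{(t)})-Q_n(\beta^{(t+1)})\ge\tfrac12(\kappa-\Gamma_n)f(0)\Delta_t^2-C\chi_n\Delta_t\ge c\Delta_t^2-C'\chi_n^2$$

for constants $c,C'>0$. Sum over $t<T$, use $Q_n\ge0$, divide by $T$ and let $T\to\infty$. ∎

**Proof of Theorem 2.2.4:**

We first build a quadratic loss on which the iteration follows the network, and then realize it as the limit of $L_n$. Put $\kappa=1/\Gamma$, $\mu=1/(a-1)$ and $w_0=P_1'$. The network has finitely many states, so all constants below can be chosen independently of $t$.

*Step 1: a constrained quadratic problem.* Apply Lemma 4.2 to $w_0$ with $r=a$, $r'=a-\eta$ and $0<\eta<1$. Then $\delta=\mu\eta^2$, and $c_i/\eta^2$ does not depend on $\eta$. By (5), neither do $(\phi_j-a)/\eta$ and $w_0(\phi_j(\xi^t))/\eta$. Define $y(\xi)=\eta\sqrt K(2-d)$ and

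$$A_0(\xi)=-\sum_i\Big(\frac{c_i}{\eta^2}+\frac\mu2\Big)(u_i+v_i)+\frac\mu8\|\xi\|^2+\frac K2\{\kappa d^2+(3-\kappa)d\}.$$

Let $g_t$ be the gradient at $\xi^{t+1}$ of

$$A_0(\xi)+\eta^{-2}\Big\{\sum_jw_0(\phi_j(\xi^t))\phi_j(\xi)+y(\xi^t)y(\xi)\Big\}.$$

It does not depend on $\eta$. Its component for the $i$th bit of the parity of $t+1$ is

$$\mu\Big(\sum_{l\to i}z_l^t-\frac12\Big)+\frac\mu4z_i^{t+1},$$

which is negative if $z_i^{t+1}=1$ and positive otherwise. The constant $K$ enters only the $d$ component, where it contributes $-K(1-\kappa)/2$ for even $t$ and $K(1-\kappa)/2$ for odd $t$. By (O), we can fix $K$ so that $\xi^{t+1}$ is the unique minimizer of $g_t^T\xi$ over $V$. Since $V$ is a polytope, $g_t^T(\xi-\xi^{t+1})\ge c\|\xi-\xi^{t+1}\|$ on $V$ for some $c>0$.

Let $\psi(\xi)$ list the $4m$ functions $u_i$, $1-d-u_i$, $v_i$ and $d-v_i$. They sum to $m$, so $\|\psi\|_1-m=2\sum_l(-\psi_l)_+$. Project $\xi$ onto $V=\{\psi\ge0\}$ and apply Hoffman's bound. For small $\eta$ and all $\xi\in\mathbb R^{1+2m}$, this gives

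$$\eta^2g_t^T(\xi-\xi^{t+1})+\|\psi(\xi)\|_1-m\ge c\eta^2\|\xi-\xi^{t+1}\|. \tag{7}$$

To control the starting point, add a scalar $\theta$ and put

$$A(\xi,\theta)=A_0(\xi)-\theta\,\nabla A_0(\xi^0)^T(\xi-\xi^0)+\tfrac R2(\theta-1)^2.$$

Its gradient vanishes at $(\xi^0,1)$. Fix $R$ so large that $A-K\kappa d^2/2$ has a positive definite Hessian. With $k=5m+4m'+2\le7N$, define the injective affine map

$$s(\xi,\theta)=(0_m,\ \phi(\xi),\ \psi(\xi),\ \theta,\ y(\xi))\in\mathbb R^k,$$

and call its image $\mathcal S$. Put $s^0=s(\xi^0,1)$, and $s^t=s(\xi^t,0)$ for $t\ge1$. Use the weights

$$\omega_j(s)=w_0(|s_j|)\quad(j<k),\qquad\omega_k(s)=|s_k|.$$

At every $s^t$, the coordinates $\psi$ and $\theta$ have weight one, and $\phi_j$ and $y$ are positive. Bound $A$ below by its tangent plane at $(\xi^{t+1},0)$, and use $|\phi_j|\ge\phi_j$, $|y|\ge y$ and (7). The term $|\theta|$ dominates the $\theta$-part of the tangent plane of $\eta^2A$ when $\eta$ is small.

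We can therefore fix $\eta$ so that, on $\mathcal S$, the function $\eta^2A+\sum_j\omega_j(s^t)|s_j|$ exceeds its value at $s^{t+1}$ by at least a positive multiple of $\|s-s^{t+1}\|$. Such a minimizer is unchanged by small changes of the weights. So there is $0<\varrho<\min(1,\eta\sqrt K/3)$ such that

$$\|s'-s^t\|\le\varrho\ \Longrightarrow\ s^{t+1}\text{ minimizes }\eta^2A+\sum_j\omega_j(s')|s_j|\text{ over }\mathcal S. \tag{8}$$

*Step 2: removing the constraint.* Extend $\xi$ and $\theta$ to affine functions on $\mathbb R^k$ by orthogonal projection onto $\mathcal S$. They do not depend on $s_1,\dots,s_m$. Let $b_i(s)=u_i+v_i-\theta z_i^0$, so that $b_i(s^0)=0$ and $b_i(s^t)=z_i^t$ for $t\ge1$. Put

$$G(s)=\eta^2A(\xi,\theta)-2\sum_{i\le m}s_ib_i(s)+\tfrac M2\,\mathrm{dist}^2(s,\mathcal S).$$

This is a quadratic with $\nabla G(s^0)=0$. Let $H$ be its Hessian. On $\mathcal S$, the function $G-\kappa s_k^2/2$ has a positive definite Hessian that does not depend on $M$. Bounding the cross terms by the Cauchy-Schwarz inequality, we obtain $c>0$ such that, for all large $M$ and all $\Delta\in\mathbb R^k$,

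$$\Delta^TH\Delta\ge\kappa\Delta_k^2+c\|\Delta\|^2+\tfrac M2\|\Delta^\perp\|^2. \tag{9}$$

Here $\Delta^\perp$ is the component of $\Delta$ orthogonal to $\mathcal S$.

For $\|s'-s^t\|\le\varrho$, let $T(s')$ minimize $G+\sum_j\omega_j(s')|s_j|$ over $\mathbb R^k$. By (8), this function has a subgradient at $s^{t+1}$ that is orthogonal to $\mathcal S$. It is bounded uniformly in $s'$ and $M$, because $\nabla G$ does not depend on $M$ at points of $\mathcal S$. So $\Delta=T(s')-s^{t+1}$ satisfies $\Delta^TH\Delta\le C\|\Delta^\perp\|$, and (9) gives $\|\Delta\|^2=O(1/M)$. Fix $M$ so that

$$\|T(s')-s^{t+1}\|\le\varrho/2,\qquad|b_i(T(s'))-z_i^{t+1}|\le1/4. \tag{10}$$

For $i\le m$ we have $\omega_i(s')=1$ and $\partial_iG=Ms_i-2b_i$. Hence

$$T_i(s')\ge\frac1{2M}\ \text{ if }z_i^{t+1}=1;\qquad T_i(s')=0\text{ and }|\partial_iG(T(s'))|\le\frac12\ \text{ if }z_i^{t+1}=0. \tag{11}$$

*Step 3: the model.* Fix $h>\max_jH_{jj}$. Take independent $W\sim N(0,H/h)$, $Z\sim N(0,I_k)$ and a normal error with $\tau$th quantile zero and $f(0)=h$. Put $\nu_j=1$ for $j<k$, $\nu_k=\sqrt{2\gamma_n}$, and $\pi_j=(1-\nu_j^2H_{jj}/h)^{1/2}$ for large $n$. The $p=2k$ components of the predictor vector are

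$$x_j=\nu_jW_j+\pi_jZ_j,\qquad x_{k+j}=Z_j\qquad(j\le k).$$

They have mean zero and variance one. Parametrize $\beta$ by $(s,\tilde s)\in\mathbb R^{2k}$ through

$$\beta_j=\lambda_ns_j/\nu_j,\qquad\beta_{k+j}=\lambda_n(\tilde s_j-\pi_js_j/\nu_j),$$

so that $\beta^Tx=\lambda_n(s^TW+\tilde s^TZ)$. Let $\beta_0$ correspond to $(s^0,\tilde s^0)$, where every $\tilde s_j^0=a+2+\max_t\|s^t\|$.

Then $\beta_{01}=\dots=\beta_{0m}=0$. Conditions (C1) and (C2) hold, and (C3) holds with $\bar\beta_n=0$. Uniformly in $\beta$,

$$f(0)\|\beta\|_\Sigma^2=\lambda_n^2(s^THs+h\|\tilde s\|^2),\qquad\gamma_n\|\beta\|^2=\lambda_n^2\{s_k^2+o(1)\|(s,\tilde s)\|^2\}.$$

By (9), $f(0)\sigma_n\ge\kappa\gamma_n$ for large $n$. This proves part (1).

*Step 4: the sample iteration.* Let $G_n(s,\tilde s)=\lambda_n^{-2}\{L_n(\beta)-L_n(\beta_0)\}$. If $F$ is the error distribution function, then

$$E\{\rho_\tau(\varepsilon-u)-\rho_\tau(\varepsilon)\}=\int_0^u\{F(v)-\tau\}\,dv.$$

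This is $hu^2/2+o(u^2)$ as $u\to0$, and it is at most $Cu^2$ for all $u$. The variance of $G_n$ at a fixed point is $O(1/(n\lambda_n^2))\to0$. By dominated convergence, $G_n$ therefore converges pointwise in probability to

$$\bar G(s,\tilde s)=G(s)-G(s^0)+\tfrac h2\|\tilde s-\tilde s^0\|^2.$$

For random convex functions, such convergence is uniform on compact sets (Pollard, 1991). Taking difference quotients shows that the subgradients of $G_n$ also converge to $\nabla\bar G$ uniformly on compact sets.

Let $U_t$ be the closed ball of radius $\varrho$ about $(s^t,\tilde s^0)$, and let $\beta'$ correspond to a point $(s',\tilde s')\in U_t$. Consider the terms $\lambda_n^{-2}w(|\beta_j'|)|\beta_j|$. The following limits are uniform over $U_t$ and over bounded sets of $(s,\tilde s)$.

- For $j<k$, term $j$ tends to $w_0(|s_j'|)|s_j|$, because $\gamma_n\to0$.
- For $j<k$, term $k+j$ tends to zero, because $\beta'_{k+j}\ge a\lambda_n$ leaves only the ridge weight.
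- Both $|\beta'_k|/\lambda_n$ and $|\beta'_{2k}|/\lambda_n$ tend to infinity. So terms $k$ and $2k$ carry only the ridge weight, and each tends to $|s_k'||s_k|/2$.

The rescaled objective of (2) thus converges to $\bar G+\sum_j\omega_j(s')|s_j|$, which is strongly convex uniformly in $s'$. By convexity, all minimizers of the rescaled objective lie within $o_P(1)$ of $(T(s'),\tilde s^0)$, uniformly over the finitely many distinct balls $U_t$. Likewise, all minimizers of $G_n$ tend to $(s^0,\tilde s^0)$.

By (10), with probability tending to one, the start lies in $U_0$ and every step from $U_t$ lands in $U_{t+1}$. The coordinate $s_k$ then changes by at least $\eta\sqrt K/3$ at every step. This gives the lower bound $c\lambda_n$.

Finally let $i\le m$. If $z_i^{t+1}=1$, then (11) gives $\beta_i^{(t+1)}\neq0$. Suppose that $z_i^{t+1}=0$. Varying $s_i$ alone changes only $\beta_i$, whose rescaled weight is at least one, and $\beta_{k+i}$, whose rescaled weight is $O(\gamma_n)$. A minimizer with $s_i\ne0$ would need a subgradient of $G_n$ whose $i$th component is at least $1-o(1)$ in absolute value. By (11), all these components are at most $1/2+o_P(1)$ in absolute value. Hence $\beta_i^{(t+1)}=0$.

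All these statements hold simultaneously for every $t$, on one event whose probability tends to one. ∎

## 5. DISCUSSION

The two parts of the Ridge-SCAD penalty play different roles in the reweighted iteration. The increasing ridge weight supplies an oscillation of period two. The change of slope in the SCAD weight then lets one coefficient influence another without being influenced in return. Together they allow any Boolean network to run. The same holds for every penalty that is neither concave nor an elastic net. In the linear model, the Ridge-SCAD iteration can behave this way as soon as $\gamma_n$ exceeds $f(0)\sigma_n$ by a fixed factor.

The threshold is sharp over the class of designs, and we do not claim that every design above it produces long cycles. Below it, Theorem 2.2.3 bounds the long-run mean square step and does not assert exact termination. The critical case $\Gamma_n\to1$ remains open. The results concern the iteration (2), and they leave the statistical merits of the exact Ridge-SCAD minimizer untouched.

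## REFERENCES

1. Amin, M., Song, L., Thorlie, M.A. and Wang, X. (2015). Combined penalized quantile regression in high dimensional models. *Pak. J. Statist.*, 31(1), 49-70.
2. Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Applied Mathematics*, 47(3), 207-217.
3. Bolte, J., Combettes, C.W. and Pauwels, E. (2024). The iterates of the Frank-Wolfe algorithm may not converge. *Mathematics of Operations Research*, doi:10.1287/moor.2022.0057.
4. Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 96(456), 1348-1360.
5. Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, 42(3), 819-849.
6. Felzenszwalb, P., Klivans, C. and Paul, A. (2021). Iterated linear optimization. *Quarterly of Applied Mathematics*, 79(4), 601-615.
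7. Goles, E., Montealegre, P., Salo, V. and Törmä, I. (2016). PSPACE-completeness of majority automata networks. *Theoretical Computer Science*, 609, 118-128.
8. Goles, E. and Olivos, J. (1980). Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30(2), 187-189.
9. Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49(4), 263-265.
10. Poljak, S. and Turzík, D. (1986). On an application of convexity to discrete systems. *Discrete Applied Mathematics*, 13(1), 27-32.
11. Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7(2), 186-199.
12. Ríos-Wilson, M. and Theyssier, G. (2021). On symmetry versus asynchronism: at the edge of universality in automata networks. arXiv preprint.
13. Tan, K.M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *J. Roy. Statist. Soc., Series B*, 84(1), 205-233.
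14. Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *J. Amer. Statist. Assoc.*, 107(497), 214-222.
15. Wang, X., Park, T. and Carriere, K. (2010). Variable selection via combined penalization for high-dimensional data analysis. *Computational Statistics and Data Analysis*, 54(10), 2230-2243.
16. Yu, P. and Pong, T.K. (2019). Iteratively reweighted $\ell_1$ algorithms with extrapolation. *Computational Optimization and Applications*, 73, 353-386.
17. Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. Roy. Statist. Soc., Series B*, 67(2), 301-320.
18. Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *The Annals of Statistics*, 36(4), 1509-1533.
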